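# A Finitely Controllable Class of Tuple Generating Dependencies with Interleaved Guards and Products: The Layered-Guarded Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We define the *layered-guarded* (LG) sets of tuple-generating dependencies (TGDs) and prove that they are finitely controllable. Membership in LG is decidable in polynomial space. The class strictly contains the union of the weakly-acyclic, weakly-guarded, glut-guarded, weakly-sticky-join, shy, tame and weakly-recursive classes. Unlike tameness, it lets guarded recursion run over nulls created by product rules, subject to a condition on which values are tested together. The triangularly-guarded class was proposed as a finitely controllable extension of the same seven classes. We show that it is not finitely controllable and that its query answering problem is undecidable.

## 1 Introduction

A database $D$ equipped with a set $\Sigma$ of TGDs entails a Boolean conjunctive query (BCQ) $Q$ if $Q$ holds in all models of $D\cup\Sigma$. This problem, BCQ-Ans, is undecidable (Beeri and Vardi 1981). Decidable cases include the weakly-acyclic (WA) sets (Fagin et al. 2005), the guarded and weakly-guarded (W-GUARDED) sets (Calì, Gottlob, and Kifer 2013), the sticky sets (Calì, Gottlob, and Pieris 2012), the shy (SHY) sets (Leone et al. 2012) and the weakly-recursive (WR) sets (Civili and Rosati 2012).

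Several classes combine two of these ideas. The glut-guarded (G-GUARDED) sets combine acyclicity with guards (Krötzsch and Rudolph 2011). The weakly-sticky-join (WSJ) sets combine acyclicity with stickiness (Calì, Gottlob, and Pieris 2012). The tame (TAME) sets combine guards with stickiness (Gottlob, Manna, and Pieris 2013).

A set $\Sigma$ is *finitely controllable* (FC) if, for all $D$ and $Q$, entailment over finite models coincides with entailment. FC is known for linear, guarded and weakly-guarded sets (Rosati 2011; Bárány, Gottlob, and Otto 2014) and for frontier-guarded sets (Bárány, ten Cate, and Segoufin 2015). It is also known for sticky sets (Gogacz and Marcinkowski 2017), sticky-join and shy sets (Amendola, Leone, and Manna 2017), and tame sets (Gottlob, Manna, and Pieris 2018). Bounded treewidth does not suffice (Ostropolski-Nalewaja and Thomazo 2026). Gogacz and Marcinkowski (2013) conjectured that first-order rewritability does, but six of the seven classes named in capitals above contain sets that are not rewritable.

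Asuncion and Zhang (2018) introduced the triangularly-guarded (TG) class and claimed that it is FC and contains all seven. We refute the FC claim (Theorem 2) and give a class that has both properties (Theorems 5 and 6). Apart from that claim, we know of no published proof of FC for WSJ, G-GUARDED or WR. Our class also permits an interaction that all seven exclude.

**Example 1.** Let $\Sigma_1$ consist of

$$\begin{aligned}
&p(X)\wedge p(Y)\to\exists Z\ \mathit{pair}(Z,X,Y)\wedge p(Z),\\
&\mathit{pair}(Z,X,Y)\wedge a(X)\wedge a(Y)\to a(Z).
\end{aligned}$$

The first rule pairs arbitrary nulls. The second uses the resulting atoms as guards and propagates $a$ over unbounded distances. This set is in LG and in none of the seven classes.

The closest earlier result is FC for tame sets. The requirement that certain guards are not fed by other rules comes from tameness, and we follow that line of work in treating the guarded part first. Treating acyclic nulls as constants follows Krötzsch and Rudolph (2011). Stacking rule sets and rewriting several atoms at once follow Baget et al. (2011). Our finite algebras are a variant of the coloured, truncated Skolem terms of Rosati (2011), Bárány, Gottlob, and Otto (2014), and Gogacz and Marcinkowski (2017).

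Section 2 fixes notation. Section 3 shows why TG fails and defines LG. Section 4 proves the main results, and Section 5 states what remains open.

## 2 Preliminaries

### Basic notions and notations

A *term* is a variable, a constant or a null. For an atom $\alpha=r(t_1,\dots,t_l)$ we write $\alpha[i]=t_i$, and we call $r[i]$ a *position*. An *instance* is a set of variable-free atoms, and a *database* is a finite instance without nulls. A *match* is a homomorphism that fixes constants. A BCQ is a finite set of atoms, possibly with constants, whose variables are existentially quantified. When an instance stands to the left of $\models$, its terms are read as constants. MGU means most general unifier.

### TGDs, BCQ-Ans and the chase

A TGD $\sigma$ has the form $\Phi(\mathbf X,\mathbf Y)\to\exists\mathbf Z\,\Psi(\mathbf Y,\mathbf Z)$. Its body $\mathrm{bd}(\sigma)$ and head $\mathrm{hd}(\sigma)$ are nonempty sets of atoms and may contain constants. The tuple $\mathbf Y$ is its *frontier*. Rule sets are finite, and different rules have disjoint variables.

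We use the Skolem chase. An *application* $\eta$ of $\sigma$ is a match of its body, extended by $\eta(Z)=f_Z(\eta(\mathbf Y))$ for $Z\in\mathbf Z$. It *produces* $\eta(\mathrm{hd}(\sigma))$. Closing $D$ under applications, in rounds, gives the model $\mathrm{chase}(D,\Sigma)$, which satisfies exactly the entailed BCQs.

An instance of a head atom $h$ is *proper* if each existential variable is sent to a term that is neither a constant of $\Sigma$ nor the image of another term of $h$. The chase produces only proper instances. The atom $h$ *feeds* an atom $g$ if some instance of $g$ is a proper instance of $h$. This can be read off their MGU, after renaming apart. A rule set feeds $g$ if one of its head atoms does. It is *non-recursive* if it feeds none of its own body atoms.

A set $R$ is *rewritable* if for every $s$ there is a $b$ such that the following holds. Whenever $B\cup R\models q$ for a database $B$ and a BCQ $q$ with at most $s$ atoms, also $B_0\cup R\models q$ for some $B_0\subseteq B$ with $|B_0|\le b$. This is equivalent to rewritability of every conjunctive query into a union of conjunctive queries.

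*Guarded-negation* (GN) formulas are built from atoms and equalities, with constants allowed, using $\wedge$, $\vee$, $\exists$ and negations $\alpha\wedge\neg\varphi$. Here $\alpha$ is an atom or equality containing the free variables of $\varphi$. Formulas with at most one free variable may be negated freely.

**Theorem 1** (Bárány, ten Cate, and Segoufin 2015). *Every satisfiable GN sentence has a finite model.*

A TGD is *frontier-guarded* if some body atom contains its frontier. Such TGDs are expressible in GN, so frontier-guarded sets are FC.

### Cyclically-affected arguments

The following notions come from Krötzsch and Rudolph (2011) and Leone et al. (2012). They always refer to the whole set $\Sigma$, even when we discuss a subset.

For an existential variable $Z$, let $\Omega(Z)$ be the least set of positions that contains the head positions of $Z$ and satisfies this condition: if all body positions of a universal variable are in $\Omega(Z)$, so are its head positions. We say that $Z$ *attacks* $X$ in a set of atoms $F$ if all positions of $X$ in $F$ belong to $\Omega(Z)$.

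Draw an edge $Z\to Z'$ if $Z$ attacks a frontier variable in the body of the rule of $Z'$. Call $Z$ *cyclic* if it is reachable from a cycle. A variable is *glut* in $F$ if a cyclic variable attacks it there. For a rule, $F$ is understood to be its body. Let $\widehat\Sigma$ be the set of rules with a glut frontier variable. All existential variables of $\widehat\Sigma$ are cyclic.

Given $D$, put $C=\mathrm{chase}(D,\Sigma)$. Let $N$ consist of the constants of $D\cup\Sigma$, one spare element, and the nulls $f_Z(\mathbf t)$ of $C$ with $Z$ not cyclic. We treat the members of $N$ as constants. An instance is *typed* if each of its terms outside $N$ can be given a cyclic variable $Z$, its *sort*, such that the term occurs only at positions in $\Omega(Z)$.

**Lemma 1.** *The set $N$ is finite and $C$ is typed. A match of $F$ into a typed instance sends every variable that is not glut in $F$ into $N$.*

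*Proof.* By induction on rounds, $f_Z(\mathbf t)$ occurs only at positions in $\Omega(Z)$. Hence $C$ is typed, and an argument $f_{Z'}(\mathbf u)$ of $f_Z(\mathbf t)$ gives an edge $Z'\to Z$. If $Z$ is not cyclic, this bounds the depth of $f_Z(\mathbf t)$, so $N$ is finite. Finally, a variable sent to a term of sort $Z$ is attacked by $Z$. ∎

## 3 Layered-Guarded (LG) TGDs

### Why triangular guards do not suffice

We need only the following parts of Definitions 1–3 of Asuncion and Zhang (2018). The extension $\Sigma^+$ starts from the pairs $\langle\mathrm{bd}(\sigma),h\rangle$ with $h\in\mathrm{hd}(\sigma)$. It is closed under unifying a body atom with a head atom of a rule and replacing it by the body of that rule.

A *recursive triangular-component* (RTC) requires a pair $\langle B,h\rangle\in\Sigma^+$, two distinct atoms $\mathbf a,\mathbf b\in B$, and two distinct variables in $h$. It also requires an atom $\mathbf a'$ with the predicate of $\mathbf a$ such that either $\mathbf a'=h$, or some instance of a pair in $\Sigma^+$ has $h$ in its body and $\mathbf a'$ as its head. A set without an RTC is in TG.

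**Theorem 2 (*Failure of TG*).** *TG contains a set that is not FC, and BCQ-Ans under TG is undecidable. Both statements hold for single-head, constant-free rules of arity at most three.*

*Proof.* Consider the rules

$$s(X,Y)\to\exists Z\,s(Y,Z),\qquad s(X,X')\wedge s(Y,Y')\to\exists U\,c(X,Y,U),\tag{1}$$

together with any rules whose heads are unary atoms. In an RTC of such a set, $h$ must have predicate $s$ or $c$. In the first case $B$ is a single atom, which is impossible. In the second case $B$ consists of $s$-atoms, so $\mathbf a'$ is an $s$-atom. Then $\mathbf a'\ne h$, and no pair with an $s$-head has a $c$-atom in its body. Thus every such set is in TG.

Add to (1) the rules

$$\begin{aligned}
&s(X,Y)\wedge c(X,Y,U)\to \mathit{lt}(U),\\
&c(X,Y,U)\wedge \mathit{lt}(U)\wedge s(Y,Z)\wedge c(X,Z,V)\to \mathit{lt}(V).
\end{aligned}$$

Let $D=\{s(0,1)\}$ and $Q=\{c(X,X,U),\mathit{lt}(U)\}$. There is a countermodel on $\mathbb N\cup\mathbb N^2$: take the successor relation, all atoms $c(i,j,(i,j))$, and $\mathit{lt}((i,j))$ for $i<j$. A finite model has an infinite $s$-walk $e_0,e_1,\dots$ with $e_i=e_j$ for some $i<j$. For each $l>i$ there is a $u$ with $c(e_i,e_l,u)$, and by induction on $l$ every such $u$ satisfies $\mathit{lt}$. Taking $l=j$ shows that $Q$ holds.

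For undecidability, take a deterministic Turing machine started on the blank tape. Its configurations are sequences of symbols, one of which carries the state. The first is $\triangleright,a_0,\Box,\Box,\dots$. The marker $\triangleright$ never changes, and every other symbol is updated by a function $\delta$ of itself and its two neighbours. A symbol $\mathit{halt}$ appears exactly if the machine halts. Add $z(0)$ to $D$, and add to (1) the following rules, the last for all symbols $a_1,a_2,a_3$:

$$\begin{aligned}
&z(X)\wedge c(T,X,U)\to p_\triangleright(U),\\
&z(T)\wedge z(X)\wedge s(X,Y)\wedge c(T,Y,U)\to p_{a_0}(U),\\
&z(T)\wedge s(X,Y)\wedge s(Y,Z)\wedge c(T,Z,U)\to p_\Box(U),\\
&s(T,T')\wedge s(X_1,X_2)\wedge s(X_2,X_3)\wedge c(T',X_2,U)\\
&\qquad\wedge\textstyle\bigwedge_{i=1}^3\big(c(T,X_i,U_i)\wedge p_{a_i}(U_i)\big)\to p_{\delta(a_1,a_2,a_3)}(U).
\end{aligned}$$

The chase has one $c$-atom for each time and tape position. By induction on time, its null receives exactly the correct symbol. So $\exists U\,p_{\mathit{halt}}(U)$ is entailed if and only if the machine halts. ∎

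Building a grid from a product is familiar from Gottlob, Manna, and Pieris (2013). The example shows that a product need not be recursive to cause harm. It is enough that recursive rules can test the values it has combined.

### Product-guarded and glut-sticky layers

Our first kind of layer restricts such tests. Let $\mathcal T$ be a set of unordered pairs of distinct positions, each pair belonging to one predicate. A *bundle* is a set of positions of one predicate, any two of which form a $\mathcal T$-pair. In particular, singletons are bundles.

Suppose that each rule body is divided into *main* and *side* atoms. Two glut variables, possibly equal, are *tied* if they occur in the same main atom and their positions there together form a bundle.

**Definition 1 (*Product-guarded layers*).** A set $P\subseteq\widehat\Sigma$ is *product-guarded* if $\mathcal T$ and the main atoms can be chosen so that every rule of $P$ satisfies the following.

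1. Each glut variable occurs in exactly one main atom and is tied to itself.
2. In each side atom, the positions of the glut variables form a bundle, and these variables are pairwise tied.
3. Two glut frontier variables are tied if they occupy a $\mathcal T$-pair in a head atom. They are also tied if, for some existential variable $Z$, each occupies a $\mathcal T$-pair together with $Z$ in a head atom.

Guarded rules satisfy this definition with one main atom and $\mathcal T$ containing all pairs. Example 1 satisfies it with $\mathcal T=\emptyset$ and the $a$-atoms as side atoms.

The second kind of layer permits joins on values that persist. It adapts the expansion of Calì, Gottlob, and Pieris (2012). A *pattern* is an atom in which some variables are declared *loose*. It is *initial* if its arguments are distinct variables and none is loose.

A *step* of $R$ from a pattern $\pi$ consists of a rule $\sigma\in R$, renamed apart from $\pi$, and a head atom $h$ of $\sigma$ that feeds $\pi$. Let $\theta$ be the MGU of $\pi$ and $h$. A variable of $\mathrm{bd}(\sigma)\theta$ is *loose in the step* if it is glut in $\mathrm{bd}(\sigma)\theta$ and differs from $W\theta$ for every non-loose variable $W$ of $\pi$. The atoms of $\mathrm{bd}(\sigma)\theta$, with these loose variables, are *successors* of $\pi$. A pattern is *reachable* if it arises from an initial one by repeatedly taking successors.

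**Definition 2 (*Glut-sticky layers*).** A set $R\subseteq\widehat\Sigma$ is *glut-sticky* if, in every step from a reachable pattern, each loose variable occurs in only one atom of the set $\mathrm{bd}(\sigma)\theta$.

We also recall WR (Civili and Rosati 2012). Its rules have one head atom, no constants, and no variable repeated within an atom. Its *position graph* is generated from the nodes $r[\,]$, for head predicates $r$, as follows.

- A node $v$ is compatible with a rule with head predicate $r$ if $v=r[\,]$, or if $v=r[i]$ and the head has a frontier variable at position $i$. The *followed* variables are the non-frontier body variables and, in the second case, that frontier variable.
- For each body atom $\beta$ of the rule, with predicate $t$, there are edges from $v$ to $t[\,]$ and to the positions of followed variables in $\beta$.
- These edges have label **m** if $\beta$ misses a frontier variable. They have label **s** if some followed variable occurs in two body atoms.

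A set is in WR if no closed walk carries both labels. WR is closed under subsets, and Civili and Rosati prove that its members are rewritable.

### Layered-guarded TGDs

**Definition 3 (*Layered-guarded TGDs*).** A set $\Sigma$ is *layered-guarded* if $\widehat\Sigma$ can be divided into disjoint, possibly empty sets $G,P,R_1,\dots,R_m$ such that:

1. each rule of $G$ has a body atom, its *guard*, that contains all its glut frontier variables and is not fed by $P\cup R_1\cup\dots\cup R_m$;
2. $P$ is product-guarded;
3. each $R_i$ is glut-sticky, non-recursive or weakly recursive;
4. $R_j$ feeds no body atom of $P$, and none of $R_i$ for $i<j$.

Rules outside $\widehat\Sigma$ are unrestricted. The layers can be mutually recursive, since $G$ may feed every layer and every layer may feed the non-guard atoms of $G$.

**Example 2.** The following set is in LG, with $P=\emptyset$:

$$\begin{aligned}
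G:\quad&t(X,Y)\to\exists Z\,t(Y,Z),\qquad t(X,Y)\wedge u(X,W)\wedge u(Y,W)\to t(Y,X);\\
R_1:\quad&t(X,Y)\wedge t(Y,Z)\to u(X,Z);\\
R_2:\quad&u(X,Y)\wedge u(X',Y')\to\exists W\,u(Y,W)\wedge u(Y',W).
\end{aligned}$$

The unguarded triangle in $R_1$ lies on a recursive cycle through $G$.

## 4 Main Results

**Theorem 3 (*Class membership*).** *Membership in LG is in PSPACE.*

*Proof.* Glut variables, feeding and the position graph are computable in polynomial time. Enumerate the divisions of $\widehat\Sigma$, the guards, the main atoms and the sets $\mathcal T$. A violation of Definition 2 can be found by a nondeterministic walk that stores one pattern at a time. Savitch's theorem completes the proof. ∎

We first show that the layers $R_i$ can be satisfied on top of a finite instance in a controlled way. Fix $D$ and $\Sigma$, and hence $N$. For an instance $B$, let $T(B)$ consist of its terms and $N$.

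**Definition 4 (*Eliminable sets*).** A set $R$ is *eliminable* if for every $s$ there is a $b$ such that every finite typed instance $B$ has a finite typed extension $M\models R$ with these properties:

1. every atom of $M\setminus B$ is a proper instance of a head atom of $R$;
2. if a BCQ $q$ with at most $s$ atoms and constants in $T(B)$ holds in $M$, then $B_0\cup R\models q$ for some $B_0\subseteq B$ with $|B_0|\le b$.

The bound $b$ does not depend on $B$.

To construct $M$, we interpret the Skolem functions in finite algebras. Let $T=T(B)$, let $k\ge1$ bound all arities and frontier sizes, and let $n\ge1$. The algebra $A_0$ consists of $T$ and the tuples $(Z,S_0,\dots,S_n)$, where $Z$ is an existential variable of $R$ and

$$S_i\subseteq\{0,1,\dots,k+k^2+\dots+k^n\},\qquad |S_i|\le k^i.$$

Put $S_i(t)=\emptyset$ for $t\in T$, and define

$$f_Z(\mathbf a)=\Big(Z,\ \{c\},\ \bigcup_{a\in\mathbf a}S_0(a),\ \dots,\ \bigcup_{a\in\mathbf a}S_{n-1}(a)\Big),$$

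where $c$ is the least number outside the displayed unions.

For $j\ge1$, the algebra $A_j$ consists of $T$ and the pairs $(Z,\mathbf a)$ with $\mathbf a$ an argument tuple for $f_Z$ in $A_{j-1}$. The map $\rho:A_j\to A_{j-1}$ fixes $T$ and sends $(Z,\mathbf a)$ to $f_Z(\mathbf a)$. In $A_j$ we set $f_Z(\mathbf a)=(Z,\rho(\mathbf a))$. The *profile* of an element is the sequence $S_0,\dots,S_n$ of its image in $A_0$.

Let $M_j$ be the closure of $B$ under $R$, with the Skolem functions evaluated in $A_j$. It is a finite model of $R$. The construction gives three facts.

- **(A1)** The map $\rho$ commutes with every $f_Z$, so it maps $M_j$ into $M_{j-1}$. For $j\ge1$, an equality $f_Z(\mathbf a)=f_{Z'}(\mathbf a')$ implies $Z=Z'$ and $\rho(\mathbf a)=\rho(\mathbf a')$.
- **(A2)** The element $e=f_Z(\mathbf a)$ is outside $T$, and its profile depends only on $\mathbf a$. The singleton $S_0(e)$ is disjoint from $S_1(e),\dots,S_n(e)$, and $S_i(a)\subseteq S_{i+1}(e)$ for $a\in\mathbf a$ and $i<n$. In particular $e\notin\mathbf a$, and applications produce proper instances.
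- **(A3)** If $B$ is typed and $R\subseteq\widehat\Sigma$, then $M_j$ is typed. Give $f_Z(\mathbf a)$ the sort $Z$ and argue as in Lemma 1.

**Theorem 4 (*Elimination of glut-sticky layers*).** *(a) Every glut-sticky set is eliminable. (b) Let $R$ be any rule set, with constants in $N$, in which no variable occurs twice in a body. Then $R$ satisfies Definition 4 with the word "typed" deleted.*

*Proof.* (a) Take $n=sk$ and $M=M_n$. Only property 2 remains to be checked. Suppose that $q$ holds in $M$. We maintain a BCQ $p$, stored as a list of atoms, a set $V$ of *tracked* variables, an index $j$ and a match $\mu:p\to M_j$. They satisfy three invariants.

- **(I1)** $p\cup R\models q$, and the constants of $p$ belong to $q$ or $N$.
- **(I2)** $|V|\le j$.
- **(I3)** Each atom $\alpha$ of $p$ carries a nonempty set $\Pi(\alpha)$ of reachable patterns, and is an instance of each. Every untracked variable $U$ occurs in a single atom $\alpha$. Every pattern in $\Pi(\alpha)$ has loose variables at all positions of $U$. Any two positions of $U$ are joined by a chain in which consecutive positions hold the same variable in some pattern of $\Pi(\alpha)$.

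Initially $p=q$, all variables are tracked, $j=n$, and the patterns are initial.

*Choosing atoms to rewrite.* Suppose that $\mu(p)\not\subseteq B$. Call $\alpha$ *derived* if $\mu(\alpha)\notin B$. For each derived $\alpha$, fix an application $\eta_\alpha$ and a head atom $h_\alpha$ that produce $\mu(\alpha)$ in the earliest possible round. Say that $\alpha$ *creates* the terms it has at the existential positions of $h_\alpha$. These terms are variables, because their values lie outside $T$.

We choose a nonempty set $E$ of derived atoms and one application $\eta$ of a rule $\sigma$ with two properties: $\mu(\alpha)=\eta(h_\alpha)$ for all $\alpha\in E$, and the variables created in $E$ occur only at existential positions of atoms in $E$.

**Case 1:** Some derived $\alpha$ creates no tracked variable. Take $E=\{\alpha\}$ and $\eta=\eta_\alpha$. The second property follows from (I3) and properness.

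**Case 2:** Every derived atom creates a tracked variable. Group the derived atoms into the connected components of the relation "create a common variable". There are at most $|V|\le n$ components. By (A2), the values of all variables created in one component have the same profile.

Draw an arrow $E\to E'$ if an atom of $E$ has, at a frontier position, a variable created in $E'$. A cycle of length $l\le n$ would give $S_0\subseteq S_l$ for one profile, contrary to (A2). So some component $E$ has no incoming arrow. Every atom containing a variable created in $E$ is derived, so $E$ has the second property.

We have $j\ge|V|\ge1$. By (A1), the applications $\eta_\alpha$ for $\alpha\in E$ use the same rule, and their frontier tuples have the same image under $\rho$. Replace $\mu$ by $\rho\mu$ and $j$ by $j-1$, and take $\eta=\rho\eta_\alpha$ for any $\alpha\in E$. This gives the first property.

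*Rewriting.* Rename $\sigma$ apart from $p$. The equations $\alpha=h_\alpha$ for $\alpha\in E$ are solved by $\mu\cup\eta$, so they have an MGU $\tau$. The $\tau$-class of an existential variable contains, besides that variable, only variables created in $E$. Hence

$$p'=(p\setminus E)\tau\ \cup\ \mathrm{bd}(\sigma)\tau$$

contains no variable from such a class, and $p'\cup\{\sigma\}\models p$. The assignment $\mu\cup\eta$ induces a match of $p'$.

Replace every variable of $p'$ whose value is in $N$ by that value. Track the remaining variables of the form $U\tau$ with $U\in V$. The number of tracked variables does not increase, and in Case 2 it decreases. So (I1) and (I2) hold.

*Checking (I3).* The retained atoms keep their patterns, and $\tau$ does not affect their untracked variables. For $\alpha\in E$ and $\pi\in\Pi(\alpha)$, the proper instance $\eta(h_\alpha)$ is an instance of $\pi$. Thus $\sigma$ and $h_\alpha$ form a step from $\pi$. Call these the *current steps*. Since $\alpha$ is an instance of $\pi$, the restriction of $\tau$ to $\sigma$ factors through the unifier $\theta$ of the step. Give each $\gamma\in\mathrm{bd}(\sigma)\tau$ all successors $\beta\theta$, from all current steps, with $\beta\in\mathrm{bd}(\sigma)$ and $\beta\tau=\gamma$.

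Let $U$ be an untracked variable remaining in a new atom, and let $K$ be its $\tau$-class. Then $K$ consists of universal variables of $\sigma$ and untracked variables of atoms in $E$. So $U$ occurs in no retained atom.

For each variable $X\in K$ of $\sigma$, the term $X\theta$ is loose in every current step. It is a variable because $K$ has no constant. It is glut by Lemma 1 and (A3), because its value is outside $N$. If it were $\pi[i]\theta$ for a non-loose variable $\pi[i]$, then $\alpha[i]\in K$ would be an untracked variable at a non-loose position, contrary to (I3).

Consider the occurrences $(\beta,i)$ with $\beta\in\mathrm{bd}(\sigma)$ and $\beta[i]\in K$. Call $(\beta,i)$ and $(\beta',i')$ adjacent if $\beta[i]\theta=\beta'[i']\theta$ in some current step. Variables of $\sigma$ are linked in $K$ only through repeated untracked variables of $E$. By the chain condition in (I3), all these occurrences are therefore connected by adjacency.

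For adjacent occurrences, Definition 2 gives $\beta\theta=\beta'\theta$. Hence $\beta\tau=\beta'\tau$, and one of the patterns of this atom has the same variable at $i$ and $i'$. This proves (I3).

*Termination.* Case 2 decreases $j$. Case 1 keeps $j$ and replaces one atom by atoms whose images appear in earlier rounds. So the process ends with $\mu(p)\subseteq B$.

Untracked variables are private to their atoms. Among atoms that differ only by renaming such variables, we may therefore keep one. With $w$ predicates, at most $b=w(n+|N|+k)^k$ atoms remain. Their image is the required $B_0$.

(b) Declare every variable glut. If a pattern has no repeated variable, its unifier with a head atom sends no two rule variables to the same variable. By induction, no variable is repeated in any body $\mathrm{bd}(\sigma)\theta$ that arises, so the condition of Definition 2 holds. The proof of property 2 used typing only to show that a variable is glut, so it applies unchanged. ∎

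**Lemma 2.** *Every rewritable and FC set $R\subseteq\widehat\Sigma$ is eliminable. In particular, every non-recursive $R\subseteq\widehat\Sigma$ is eliminable.*

*Proof.* Up to renaming, there are finitely many BCQs with at most $s$ atoms and constants in $T(B)$. For each one not entailed by $B\cup R$, take a finite countermodel whose domain contains $T(B)$, and choose Skolem functions on it. Form the product of these algebras and $A_0$, with $T(B)$ embedded diagonally. Let $M$ be the closure of $B$ under $R$ in this product.

The factor $A_0$ makes $M$ typed and its new atoms proper. The other projections map $M$ homomorphically into the countermodels. Hence every BCQ under consideration that holds in $M$ is entailed by $B\cup R$, and rewritability supplies $b$ and $B_0$.

The chase of a non-recursive set ends after one round, so such a set is rewritable and FC. ∎

**Lemma 3.** *If $R$ and $R'$ are eliminable and $R'$ feeds no body atom of $R$, then $R\cup R'$ is eliminable.*

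*Proof.* Let $b'$ be the bound for $R'$ and $s$, and let $b$ be the bound for $R$ and $b'$. Extend $B$ to $M$ using $R$, and $M$ to $M'$ using $R'$. Every match of an $R$-body in $M'$ lies in $M$, so $M'\models R\cup R'$.

A query $q$ as in Definition 4 that holds in $M'$ follows from $R'$ and at most $b'$ atoms of $M$. Replace the terms of these atoms that lie outside $T(B)$ by variables. The resulting BCQ $p$ holds in $M$ and satisfies $p\cup R'\models q$. In turn, $p$ follows from $R$ and at most $b$ atoms of $B$. ∎

**Lemma 4.** *Every weakly-recursive set $R\subseteq\widehat\Sigma$ is eliminable.*

*Proof.* Consider the strongly connected components of the graph with edges from head predicates to body predicates. For a component $K$, divide the rules with head predicate in $K$ into $R_K^0$, those with no body predicate in $K$, and $R_K^1$, the others. List each component after those on which it depends, with $R_K^0$ before $R_K^1$. By Lemma 3 it suffices to treat these sets separately.

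The set $R_K^0$ is non-recursive. If $R_K^1$ is frontier-guarded, it is FC and rewritable, and Lemma 2 applies. Otherwise there is an **m**-edge among the nodes $r[\,]$ with $r\in K$, which are strongly connected. We show that $R_K^1$ is then glut-sticky.

All its reachable patterns have distinct variables as arguments. A loose variable in a step is therefore either a non-frontier variable, or the head variable at a loose position $r[i]$ of the pattern. So it is followed from $r[\,]$ or from $r[i]$. By induction, every loose position of a reachable pattern is reachable in the position graph from the nodes $r[\,]$ with $r\in K$.

If a loose variable occurred in two body atoms, there would be an **s**-edge from such a reachable node to $t[\,]$, for a body predicate $t\in K$ of the rule. This gives a closed walk with both labels, a contradiction. Theorem 4 now applies. ∎

A product-guarded layer need not be eliminable, as Example 1 shows. We replace it by rules without joins, using finite labels read from the chase.

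Fix a division of $\widehat\Sigma$ satisfying conditions 1, 2 and 4 of Definition 3, and put $R=R_1\cup\dots\cup R_m$. Let $C^\circ$ consist of $D$ and the atoms of $C$ produced by rules outside $R$. The *height* of such an atom is $0$ if it is in $D$, and otherwise the first round in which a rule outside $R$ produces it. Since $R$ feeds no body atom of $P$, every match of a $P$-body lies in $C^\circ$.

No atom produced by a rule outside $P\cup R$ contains a null created by $P$. Indeed, the frontier values of such a rule lie in $N$ or in the image of its guard, and that image is in $D$ or was itself produced outside $P\cup R$. Consequently, an atom of $C^\circ$ that contains a null of $P$ is produced by $P$ from atoms of smaller height.

Call an atom *narrow* if the positions of its terms outside $N$ form a bundle. The *label* of $r(\mathbf t)\in C$ records:

- **(L1)** the predicate, the positions that hold members of $N$, and those members;
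- **(L2)** which $\mathcal T$-pairs hold equal terms;
- **(L3)** for each bundle $I$, the atoms $\gamma(\mathbf x)$ over $N\cup\{x_i:i\in I\}$ such that $\gamma(\mathbf t)$ is narrow and belongs to $C^\circ$.

There are finitely many labels.

**Lemma 5 (*Labels determine labels*).** *Let $\eta,\eta'$ be applications in $C$ of one rule of $P$. Suppose that they agree on the non-glut body variables and give each main atom the same label. Then they give each head atom the same label.*

*Proof.* Define *parallel* atoms inductively. Atoms with equal labels are parallel. If two applications of a rule of $P$ agree on its non-glut body variables and send each main atom to parallel atoms, then their images of each head atom are parallel. This relation is symmetric. It suffices to show that parallel atoms have equal labels.

They agree on (L1) by induction. They also agree on (L2). Equalities with members of $N$ are fixed by (L1), a newly created null differs from the values of all other head terms, and glut frontier variables at a $\mathcal T$-pair are tied.

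For (L3), let $r(\mathbf t)$ and $r(\mathbf t')$ be parallel, and let $\gamma(\mathbf t)\in C^\circ$ be narrow and written over a bundle $I$. We prove $\gamma(\mathbf t')\in C^\circ$ by induction on the height of $\gamma(\mathbf t)$, with a secondary induction on the definition of parallelism. The case of equal labels is immediate. So let $r(\mathbf t)=\eta(h)$ and $r(\mathbf t')=\eta'(h)$ arise from the inductive clause.

Suppose first that $\gamma(\mathbf t)$ contains no null created by $\eta$. Its terms outside $N$, if any, are then values of pairwise tied frontier variables. These lie in a bundle of one main atom, so the secondary induction applies.

Otherwise $\gamma(\mathbf t)$ contains $z=\eta(Z)$ for an existential variable $Z$ at a position in $I$. Each of its terms outside $N$ is a frontier value of $\eta$ or a null created by $\eta$. So none has $z$ as a proper subterm.

*Tracing back.* We follow the positions of these terms backwards through the derivation of $\gamma(\mathbf t)$, keeping them within a bundle. The current atom contains $z$, so an application $\nu$ of $P$ produces it from atoms of smaller height. If $\nu$ creates $z$, stop. Otherwise $z$ is a frontier value of $\nu$, and every null created by $\nu$ has $z$ as a proper subterm. The traced positions therefore hold glut frontier variables. These are pairwise tied, so we can trace them to a bundle of one main atom of $\nu$.

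We obtain atoms $\gamma_0,\dots,\gamma_d=\gamma(\mathbf t)$. For $i\ge1$ there is an application $\nu_i$ with a main atom $g_i$ and a head atom $h_i$ such that $\nu_i(g_i)=\gamma_{i-1}$ and $\nu_i(h_i)=\gamma_i$. The application that creates $z$ has the same rule and frontier values as $\eta$. Hence $\gamma_0=\eta(h_0)$ for some head atom $h_0$.

*Replaying.* Put $\gamma'_0=\eta'(h_0)$, which is parallel to $\gamma_0$. We claim that its traced positions hold the corresponding terms of $\gamma(\mathbf t')$. Let $W$ be the variable of $h_0$ at a traced position, and let $W^*$ be the variable of $h$ to which $\gamma$ refers at the corresponding position. Then $\eta(W)=\eta(W^*)$. If either variable is existential, they are equal. Otherwise each occupies a $\mathcal T$-pair together with $Z$, so they are tied. Then (L2) for their main atom gives $\eta'(W)=\eta'(W^*)$, proving the claim.

Given $\gamma'_{i-1}$ parallel to $\gamma_{i-1}$, change $\nu_i$ on the glut variables of $g_i$ so that $g_i$ is sent to $\gamma'_{i-1}$. This is possible by (L1) and (L2). The other main atoms are unchanged. Each affected side atom was sent to a narrow atom over $N$ and a bundle of $\gamma_{i-1}$, of height less than that of $\gamma(\mathbf t)$. By the main induction, its new image is in $C^\circ$.

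We thus get an application $\nu'_i$. The atom $\gamma'_i=\nu'_i(h_i)$ is parallel to $\gamma_i$ and retains the traced terms of $\gamma'_{i-1}$. Together with (L1), this gives $\gamma(\mathbf t')=\gamma'_d\in C^\circ$. ∎

Expand $C$ to $C^+$ by adding a *labelled copy* $r_\lambda(\mathbf t)$ of each atom $r(\mathbf t)$, where $\lambda$ is its label. Also add $\mathit{sort}_Z(e)$ for each null $e=f_Z(\mathbf t)$ with $Z$ cyclic.

For each application $\eta$ in $C$ of a rule $\sigma\in P$, form a new rule as follows.

1. Substitute the values of $\eta$ for the non-glut body variables, and delete the side atoms.
2. Replace each main atom $g$ by its copy with the label of $\eta(g)$. Replace all but the first body occurrence of each variable by distinct fresh variables.
3. Keep each head atom $h$ and add its copy with the label of $\eta(h)$. For each existential variable $Z$, add $\mathit{sort}_Z(Z)$ to the head.

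Up to renaming, this gives a finite set $P'$ in which no variable occurs twice in a body.

We have $C^+\models P'$. To see this, take a match of the rule formed from $\eta$. By (L1) and (L2), it yields a match of the main atoms of $\sigma$ that agrees with $\eta$ on the non-glut body variables. By (L3) the side atoms hold as well. The resulting application produces the head, and Lemma 5 gives the required labels.

**Theorem 5 (*Finite controllability*).** *Let $\Sigma\in\mathrm{LG}$. For every database $D$ and every $s$ there is a finite model $M$ of $D\cup\Sigma$ such that, for all BCQs $Q$ with at most $s$ atoms,*

$$M\models Q\quad\Longleftrightarrow\quad D\cup\Sigma\models Q.$$

*In particular, $\Sigma$ is FC. The same holds if condition 3 of Definition 3 is relaxed to allow any $R_i$ that is both rewritable and FC.*

*Proof.* We may assume that $s\ge1$ bounds the sizes of all rule bodies. By Theorem 4 and Lemmas 2–4, $R$ is eliminable. Let $b_1$ be its bound for $s$, and put $s_1=\max(b_1,2s)$. Let $b$ be the bound of Theorem 4(b) for $P'$ and $s_1$.

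*The guarded layer.* Let $\Gamma$ consist of the following sentences over the predicates of $C^+$ and the constants $N$.

1. The atoms of $D$, and the inequalities between distinct members of $N$.
2. Every element is in $N$ or satisfies some $\mathit{sort}_Z$, and every atom over the original predicates has a labelled copy.
3. The negations of all BCQs with at most $b$ atoms that are false in $C^+$.
4. All universally closed implications $p\to\exists\mathbf Z\,\Psi(\mathbf t,\mathbf Z)$ true in $C^+$ such that $\Psi$ is the head of a rule outside $P\cup R$, the conjunction $p$ has at most $b+1$ atoms, and the variables of $\mathbf t$, if any, occur together in an atom of $p$.

Up to renaming, $\Gamma$ is a finite set of GN sentences, and $C^+$ satisfies it. By Theorem 1 it has a finite model. Let $B$ be the set of atoms of this model.

*The product-guarded layer.* Extend $B$ to a finite model $M'$ of $P'$ by Theorem 4(b). We claim:

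$$\text{every BCQ with at most $s_1$ atoms and constants in $N$ that holds in $M'$ holds in $C^+$.}\tag{2}$$

Such a query follows from $P'$ and some $B_0\subseteq B$ with $|B_0|\le b$. By item 3, $B_0$ maps into $C^+$ by a homomorphism fixing $N$. Since $C^+\models P'$, the claim follows.

Every term of $M'$ outside $N$ satisfies some $\mathit{sort}_Z$. By (2), applied to queries with two atoms, its positions in the original predicates lie in $\Omega(Z)$. So the restriction $M''$ of $M'$ to the original predicates is typed. Every atom of $M''$ has a labelled copy in $M'$, and every atom of $M''\setminus B$ is a proper instance of a head atom of $P$.

We check that $M''\models P$. Let $\eta$ match the body of $\sigma\in P$ in $M''$. Its non-glut variables take values in $N$. Substitute these values into the body, and add a copy of each main atom $g$ with a label that $\eta(g)$ carries in $M'$. This BCQ has at most $2s$ atoms and holds in $M'$, so it holds in $C^+$. Hence $C$ has an application of $\sigma$ with these non-glut values and these labels. The rule of $P'$ formed from that application matches the chosen copies in $M'$ and supplies the head required by $\eta$.

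*The remaining layers.* Extend $M''$ to a finite typed model $M$ of $R$ by Definition 4, using fresh elements. Since $R$ feeds no body atom of $P$, we still have $M\models P$.

Let $q$ be a BCQ with at most $s$ atoms and constants in $T(B)$ that holds in $M$. It follows from $R$ and at most $b_1$ atoms of $M''$. Replace the terms of these atoms that lie outside $T(B)$ by variables, and apply Theorem 4(b). As in Lemma 3, we obtain

$$B_0\cup P'\cup R\models q\quad\text{for some }B_0\subseteq B\text{ with }|B_0|\le b.\tag{3}$$

*No new obligations arise.* Let $\Phi(\mathbf X,\mathbf Y)\to\exists\mathbf Z\,\Psi(\mathbf Y,\mathbf Z)$ be a rule outside $P\cup R$, and let $\eta$ match its body in $M$. Its non-glut frontier variables take values in $N$. If it has a glut frontier variable, it has a guard $g$, and $\eta(g)\in B$ because $P\cup R$ does not feed $g$. Thus $\eta(\mathbf Y)$ lies in $T(B)$.

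Apply (3) to $q=\Phi(\mathbf X,\eta(\mathbf Y))$, and add $\eta(g)$ to $B_0$ if there is a guard. Then

$$B_0\cup P'\cup\Sigma\models\exists\mathbf Z\,\Psi(\eta(\mathbf Y),\mathbf Z).$$

Replacing terms outside $N$ by variables gives an implication of the form in item 4. It is true in $C^+$, since $C^+\models P'\cup\Sigma$. So it belongs to $\Gamma$, and the required head is already in $B$. Therefore $M\models D\cup\Sigma$.

Finally, regard the elements of $M$ other than the constants of $D\cup\Sigma$ as nulls. If $Q$ has at most $s$ atoms and holds in $M$, then (3) and item 3 show that it holds in $C$, so it is entailed. The converse holds because $M$ is a model. ∎

**Theorem 6 (*Comparison with other syntactic classes*).**

$$\mathrm{WA}\cup\text{W-GUARDED}\cup\text{G-GUARDED}\cup\mathrm{WSJ}\cup\mathrm{SHY}\cup\mathrm{TAME}\cup\mathrm{WR}\ \subsetneq\ \mathrm{LG}.$$

*LG also contains the weakly frontier-guarded and glut-frontier-guarded sets.*

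*Proof.* Recall the dependency graph of Fagin et al. (2005). Each body position of a frontier variable has ordinary edges to the head positions of that variable, and special edges to the existential positions of the rule. The *rank* of a position is the supremum of the numbers of special edges on walks ending there.

Every position in $\Omega(Z)$ is reachable from a head position of $Z$. An edge $Z\to Z'$ gives special edges from a position in $\Omega(Z)$ to all head positions of $Z'$. Hence glut variables occur only at positions of infinite rank.

In each case below, the layers not mentioned are empty.

**Case 1: WA.** All ranks are finite, so $\widehat\Sigma=\emptyset$.

**Case 2: W-GUARDED, G-GUARDED and their frontier versions.** Every position in a set $\Omega(Z)$ is affected, so weak guards cover the glut variables concerned. In all four classes, some body atom therefore contains all glut frontier variables. Take $G=\widehat\Sigma$.

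**Case 3: WSJ.** The expansion of $\Sigma$ closes it under adding $\sigma\theta$ whenever a head atom of $\sigma$ feeds a body atom of a rule already obtained, where $\theta$ is their MGU. A body variable is *marked* if it is missing from a head atom. It is also marked if its positions in a head atom all hold marked variables in some body atom with the same predicate. WSJ requires that, in the expansion, every marked variable occurring in two atoms of a body occurs there at a position of finite rank.

Take $R_1=\widehat\Sigma$. We claim that, in each step from a reachable pattern, $\sigma\theta$ belongs to the expansion up to renaming and its loose variables are marked. This follows by induction, because a loose variable is either missing from $h\theta$ or occurs there only at loose positions of the pattern. Loose variables are glut, so they have no body position of finite rank. Hence each occurs in only one atom.

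**Case 4: SHY.** Shyness requires that a variable occurring in two body atoms is not attacked, and that frontier variables in different body atoms have no common attacker. Take $R_1=\widehat\Sigma$. The rule variables that $\theta$ sends to one loose variable have a common attacker. If there are several, they all occur in the head. So they all lie in a single body atom.

**Case 5: TAME.** Here $\Sigma=\Sigma_g\cup\Sigma_s$, where $\Sigma_g$ is guarded, $\Sigma_s$ is sticky, and $\Sigma_s$ feeds none of the chosen guards. Sticky means that, when $\Sigma_s$ itself is marked as in Case 3, no marked variable occurs twice in a body. Take $G=\Sigma_g\cap\widehat\Sigma$ and $R_1=\widehat\Sigma\setminus G$.

By induction, each loose variable of a reachable pattern occurs once and comes from a marked rule variable. Indeed, a variable that is loose in the next step is unified only with pattern variables that occur once. So it is the image of a single rule variable. That variable is marked, and hence occurs once in the body. Thus $R_1$ is glut-sticky.

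**Case 6: WR.** Take $R_1=\widehat\Sigma$.

For strictness, $\Sigma_1$ from Example 1 is in LG with $P=\Sigma_1$. All its body variables are glut. Its first rule excludes Cases 1 and 2. Its second rule joins and then drops a glut variable, which excludes Cases 3 and 4. In a tame division the first rule would have to be in the sticky part and the second in the guarded part, but the first feeds the only guard of the second. Finally, the second rule gives a loop at $a[\,]$ with both labels, which excludes WR. ∎

**Theorem 7 (*BCQ-Ans*).** *BCQ-Ans under LG is decidable and 3-ExpTime-hard, over both finite and unrestricted models.*

*Proof.* The two problems coincide by Theorem 5. Search in parallel for a proof of $Q$ and for a finite countermodel. One search succeeds. Hardness follows from Theorem 6 and the 3-ExpTime-hardness of G-GUARDED (Krötzsch and Rudolph 2011). ∎

## 5 Concluding Remarks

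LG is a recognisable, finitely controllable class containing all seven classes that TG was meant to unify. It also allows product rules and guarded recursion to feed each other under the conditions of Definition 1. Our proofs do not use the conjecture of Gogacz and Marcinkowski (2013), but by Theorem 5 every rewritable set shown to be FC becomes available as a further layer.

We have not determined the exact complexity of BCQ-Ans under LG. The 4-ExpTime upper bound stated for TG is false by Theorem 2, and we do not claim that bound for LG.
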